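\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,braket}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newcommand{\BQP}{\mathsf{BQP}}
\newcommand{\BPP}{\mathsf{BPP}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\sgn}{sgn}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{Quantum hardness and classical simulation of strongly damped coupled oscillators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Krovi proved that estimating the kinetic energy of an exponentially large oscillator network is $\BQP$ hard when the damping is inverse polynomially weak. He asked whether hardness persists at constant damping, and whether large damping permits classical simulation. We answer both questions for sparse networks with no constraint of geometric locality. For masses moving on a line, estimating the kinetic energy to within a constant fraction of the initial energy remains $\BQP$ hard when every spring carries a dashpot of constant, or even polynomially large, strength. For small displacements of masses in the plane, hardness holds with the same constant friction on every mass. Here the error is inverse polynomial for free motion, and is an absolute constant under a constant load.

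We then show that the worst-case classical cost for masses on a line is governed by the quality factor $Q$ of the network. Given sparse access and samples from the initial energy distribution, a randomized algorithm estimates the normalized kinetic energy to error $\epsilon$ with $(1/\epsilon)^{O(1+Q)}$ operations, times a polynomial in the sparsity and the rescaled evolution time. For $Q\ge3$ and small $\epsilon$ we prove a matching lower bound of $(1/\epsilon)^{\Omega(Q)}$ queries. Thus, with bounded springs, polynomial evolution time and inverse polynomial error, constant friction on every mass makes the problem classically easy on a line and leaves it $\BQP$ hard in the plane.
\end{abstract}

\section{Introduction}

Quantum algorithms can simulate linear differential equations whose dimension is exponential in the number of qubits. Some of them reduce the equation to a linear system \cite{BCOW,Krovi23}, and others express the propagator as a combination of Hamiltonian evolutions \cite{ALL,LS}. To obtain a quantum advantage from these methods, one must also identify an output that is hard to compute classically. Babbush, Berry, Kothari, Somma and Wiebe \cite{BBKSW} did so for sparse networks of masses and springs, where estimating the kinetic energy of one mass is $\BQP$ complete. Their networks have no friction.

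Krovi \cite{Krovi24} gave quantum algorithms for the damped and forced equation $M\ddot q+R\dot q+Vq+f=0$. His main hardness theorem states that estimating the normalized kinetic energy at time $T$ to error $\epsilon$ is $\BQP$ hard when $\|R\|T\le\epsilon$. Since $T$ is polynomially large, the damping must be inverse polynomially small. He left two questions open. Does hardness hold at constant damping strength? Is there a classical algorithm when the damping is large enough?

Two recent works address these questions. Schade et al.\ \cite{Schade} prove $\BQP$ completeness, with an inverse polynomial promise gap, when an inverse polynomial fraction of the masses is strongly damped and the others are undamped. For uniform friction $\gamma$ and input size $n$, Senge \cite[Section 10.22.1]{Senge} reports hardness for $\gamma T=\Theta(\log n)$, which still has inverse polynomial $\gamma$. He also reports that the kinetic energy is at most a fraction $4/(\gamma T)$ of the initial energy. Related work treats oscillators coupled to a bath \cite{VYM}, electrical circuits \cite{Dutt}, and classical algorithms for geometrically local systems \cite{SF}.

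In this work we damp the whole network, since $\|R\|$ alone can be made large by adding a disconnected damped mass. We start with the model of \cite{BBKSW,Krovi24}, in which each mass moves on a line. Theorem~\ref{thm:dashpot} replaces the condition $\|R\|T\le\epsilon$ by
\begin{equation}
0\preceq R\preceq\beta V+10^{-4}T^{-1}I
\end{equation}
for any polynomially bounded $\beta$. The choice $\beta=0$ gives back the weakly damped regime. The choice $R=\beta V$ puts a dashpot across every spring. The masses are equal, the spring constants are bounded above and below, and the total kinetic energy is hard to estimate with constant normalized error.

The other standard kind of damping is friction against a fixed medium, $R=\gamma I$. Theorem~\ref{thm:planar} proves hardness for every constant $\gamma>0$ when the masses move in the plane. The springs are ordinary unit springs, although they may be long and may cross. For free motion the error is inverse polynomial, and constant error would make the problem easy. Under a constant load, hardness holds with constant absolute error.

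On a line the same friction has the opposite effect. Theorem~\ref{thm:classical} gives a classical algorithm for arbitrary masses, springs, dashpots and constant loads, provided that the quality factor $Q$ is finite and the initial energy distribution can be sampled. Its cost is $(1/\epsilon)^{O(1+Q)}$ times a polynomial in the sparsity and the rescaled time. It needs no geometric locality or spectral gap, and the damping need not commute with the stiffness. Theorem~\ref{thm:lower} shows that the exponent is optimal up to a constant factor in the query model. We know of no earlier classical algorithm for this problem that covers long times on general sparse networks.

The proofs use several existing ideas. The reductions rest on the Feynman--Kitaev clock \cite{KSV} and on the doubling of masses used in \cite{BBKSW} to remove signs. Kyng and Zhang \cite{KZ} showed that planar trusses can encode general linear systems, a static precedent for our planar construction. Montanaro and Shao \cite{MS} combined a clock with Forrelation to prove classical query lower bounds. Our algorithm uses the von Neumann--Ulam walk \cite{FL,AKP}, importance sampling as in \cite{Tang}, and Laplace inversion from real arguments as in \cite{Gaver,Stehfest}. The main point is that the Laplace transform of the motion has no sign problem on the positive real axis, and that damping bounds the cost of inverting it.

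Section~\ref{sec:prelim} introduces the mechanical systems and Section~\ref{sec:comp} the computational problem. Section~\ref{sec:hard} contains the hardness theorems. Section~\ref{sec:classical} contains the classical algorithm and its lower bound, and Section~\ref{sec:concl} lists open questions. Two analytic lemmas are proved in the appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Quadratic Hamiltonians with dissipation}
We study
\begin{equation}\label{eq:motion}
M\ddot q+R\dot q+Vq+f=0,\qquad q(t)\in\mathbb R^d.
\end{equation}
Here $M$ is diagonal with entries $m_i>0$, the matrices $R$ and $V$ are real, symmetric and positive semidefinite, and $f$ is constant. Write $v=\dot q$, $q_0=q(0)$ and $v_0=v(0)$. The kinetic energy of a set $S$ of coordinates is $K_S(t)=\frac12\sum_{i\in S}m_iv_i(t)^2$, and $K(t)$ is the total kinetic energy. We put
\begin{equation}
E=\tfrac12v_0^TMv_0+\tfrac12q_0^TVq_0,\qquad E_T=E+\tfrac12T^2f^TM^{-1}f,
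\end{equation}
so that $E_T$ is the initial energy when $f=0$. The vector $y=(V^{1/2}q,M^{1/2}v)$ satisfies $\dot y=Ay+b$ with
\begin{equation}\label{eq:A}
A=\begin{pmatrix}0&V^{1/2}M^{-1/2}\\-M^{-1/2}V^{1/2}&-M^{-1/2}RM^{-1/2}\end{pmatrix},\qquad
b=\begin{pmatrix}0\\-M^{-1/2}f\end{pmatrix}.
\end{equation}
Since $A+A^T\preceq0$, we have $\|e^{At}\|\le1$ for $t\ge0$.

\subsection{Scalar and planar networks}
In a \emph{scalar network} each mass moves on a line, and
\begin{equation}
q^TVq=\sum_i\kappa_{ii}q_i^2+\sum_{i<j}\kappa_{ij}(q_i-q_j)^2,\qquad \kappa_{ij}=\kappa_{ji}\ge0.
\end{equation}
The constant $\kappa_{ii}$ belongs to a spring from mass $i$ to a wall. Equivalently, $V$ has nonpositive off-diagonal entries and nonnegative row sums. The damping matrix has the same form, with dashpots in place of springs. The dashpots may lie on a different graph.

In a \emph{planar network} the masses have distinct rest positions in $\mathbb R^2$, and mass $i$ has a displacement $u_i\in\mathbb R^2$. Springs are unstressed at rest, and we use the harmonic approximation. A spring from $i$ to $j$ has extension $\mathbf n\cdot(u_j-u_i)$, where $\mathbf n$ is the unit vector between the rest positions. A wall spring at $i$ in direction $\mathbf n$ has extension $\mathbf n\cdot u_i$. For unit springs, $q^TVq$ is the sum of the squared extensions. We place no restriction on lengths or crossings.

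\subsection{The quality factor}
\begin{definition}
The quality factor of \eqref{eq:motion} is the least $Q\ge0$ such that
\begin{equation}\label{eq:Q}
(w^\dag Mw)(w^\dag Vw)\le Q^2(w^\dag Rw)^2\qquad\text{for all }w\in\mathbb C^d.
\end{equation}
It is infinite if there is no such number.
\end{definition}
For one oscillator this is the usual quality factor, and $Q<1/2$ corresponds to overdamping in the sense of Duffin \cite{Duffin}. If $R\succeq\gamma M$ and $V\preceq\omega^2M$, then $Q\le\omega/\gamma$. If $R\succeq\gamma M+\beta V$, then $Q\le1/(2\sqrt{\gamma\beta})$.

A finite quality factor lets us continue the motion to complex times with a bound that does not depend on $d$. The following lemma is proved in the appendix.

\begin{lemma}\label{lem:smooth}
Suppose that \eqref{eq:Q} holds, and let $\theta=1/(50(1+Q))$. Then $\|Ae^{At}\|\le9(1+Q)/t$ for $t>0$, and $\|e^{A\tau}\|\le2$ whenever $|\Im\tau|\le\theta\Re\tau$.
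\end{lemma}

\section{Computational preliminaries and problem statements}\label{sec:comp}

\subsection{Problem statement}
A \emph{query} to a coordinate $i$ returns $m_i$, the nonzero entries in row $i$ of $V$ and $R$, the $i$th entries of $q_0,v_0,f$, and whether $i\in S$. Each row has at most $s$ nonzero entries.

\begin{problem}\label{prb}
Given query access to \eqref{eq:motion} with $E_T>0$, a time $T>0$ and $0<\epsilon\le1/2$, estimate $K_S(T)/E_T$ to additive error $\epsilon$ with probability at least $2/3$.
\end{problem}

When $f=0$ and $S$ contains all coordinates, this is the quantity in the hardness theorem of \cite{Krovi24}. An instance is \emph{succinct} if a classical circuit of polynomial size answers the queries and the nonzero entries of $q_0,v_0,f$ are listed explicitly. The algebraic constants in our reductions can be computed to any precision. We use $\BQP$ and $\BPP$ for classes of promise problems.

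For a scalar network, define the \emph{local energies}
\begin{equation}\label{eq:local}
e_i=\frac{m_iv_{0,i}^2}2+\frac{\kappa_{ii}q_{0,i}^2}2+\sum_{j\ne i}\frac{\kappa_{ij}(q_{0,i}-q_{0,j})^2}4+\frac{T^2f_i^2}{2m_i}.
\end{equation}
They sum to $E_T$. A \emph{sample} is an index $i$ drawn with probability $e_i/E_T$. For succinct instances, samples can be generated in polynomial time. For $f=0$, a sample is what one gets by measuring the initial quantum state of \cite{BBKSW} and choosing a random endpoint if the outcome is a spring between two masses.

\subsection{Known results}
Every problem in $\BQP$ is decided with error $2^{-n}$, on inputs of length $n$, by uniform polynomial-size circuits of Hadamard, Toffoli and NOT gates acting on $\ket{0^r}$ \cite{Aharonov}. We add idle qubits so that $r\ge n$. Then a polynomial in $n$ is also $\polylog(d)$ in our constructions.

We also use the following theorem of Aaronson and Ambainis \cite[Theorem 1]{AA}. For functions $f_1,f_2:\{0,1\}^r\to\{\pm1\}$, let
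\[
\Phi=2^{-3r/2}\sum_{x,x'}f_1(x)(-1)^{x\cdot x'}f_2(x').
\]
A randomized algorithm needs $\Omega(2^{r/2}/r)$ queries to distinguish $\Phi\ge3/5$ from $|\Phi|\le1/100$.

Finally, Problem~\ref{prb} has a polynomial-time quantum algorithm for succinct networks with unit masses and polynomially bounded $s$, $\|V\|$, $\|R\|$, $T$ and $1/\epsilon$. One replaces $V^{1/2}$ in \eqref{eq:A} by the sparse matrix of spring extensions and block-encodes $e^{At}$ with constant normalization \cite{ALL,LS}; see also \cite{Krovi24,Schade}. The hard estimation problems below, with $R=\beta V$ or $R=\gamma I$, are therefore $\BQP$ complete.

\section{Hardness of kinetic energy estimation}\label{sec:hard}

\subsection{Encoding a circuit in a scalar network}
We first arrange that the output of a circuit changes the \emph{total} kinetic energy by a constant. Let $L\ge1$ and $N=20L-1$. Let $J_0$ be the $N\times N$ tridiagonal matrix with diagonal entries $4$ and off-diagonal entries $-1$. Put
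\begin{equation}
J_1=J_0+\ket N\bra N,\qquad x=\frac1{\sqrt{9L}}\sum_{j=1}^{18L}\sin\frac{\pi j}2\,\ket j.
\end{equation}
Then $x$ is a unit vector, and both matrices have spectrum in $[2,6]$.

\begin{lemma}\label{lem:path}
Fix $a>0$. Let $\omega,\alpha$ be smooth real functions on $[2,6]$ with $\omega(4),\omega'(4)\in[a,1/a]$ and $|\omega''|,|\alpha'|\le1/a$. For all sufficiently large $L$ there is an explicit $\tau=\Theta(L)$ such that $F(\lambda)=\cos^2(\tau\omega(\lambda)+\alpha(\lambda))$ satisfies
\begin{equation}
x^TF(J_0)x\le\frac1{10},\qquad x^TF(J_1)x\ge\frac25.
\end{equation}
The threshold for $L$ and the implied constants depend only on $a$.
\end{lemma}
\begin{proof}
The vector $\phi_0(j)=\sin(\pi j/2)$ is an eigenvector of $J_0$ with eigenvalue $4$ and squared norm $10L$. Its normalized squared overlap with $x$ is $9/10$.

Let $\delta=\pi/(4N+2)$ and $\phi_1(j)=\sin((\pi/2+\delta)j)$. Since $(\pi/2+\delta)(N+1/2)=10L\pi$, we have $\phi_1(N+1)=-\phi_1(N)$. So $\phi_1$ is an eigenvector of $J_1$ with eigenvalue $\lambda_1=4+2\sin\delta$, and its squared norm is $(2N+1)/4\le10L$. For odd $j\le N$ we have $\phi_0(j)\phi_1(j)=\cos(\delta j)\ge1/\sqrt2$. The normalized squared overlap of $\phi_1$ with $x$ is therefore at least $9/20$.

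For large $L$, the difference $\Delta=\omega(\lambda_1)-\omega(4)$ is positive and of order $1/L$. Choose $\tau$ between $\pi/(2\Delta)$ and $\pi/(2\Delta)+2\pi/a$ so that $F(4)=0$. The arguments of the cosine at $4$ and at $\lambda_1$ differ by $\pi/2+O(1/L)$, so $F(\lambda_1)\ge8/9$ for large $L$. Both claims follow from $0\le F\le1$.
\end{proof}

\begin{lemma}\label{lem:clock}
Let $U$ be a circuit on $r$ qubits with $L$ gates, each a Hadamard gate or a signed permutation matrix. Let $\Pi$ be a diagonal projector and $p=\|\Pi U\ket{0^r}\|^2$. There is a scalar stiffness matrix $V_0$ of dimension $N2^{r+1}$ with $\|V_0\|\le8$, at most five springs at each mass, and all spring constants in $[1/\sqrt2,4]$. There is also a unit vector $\xi$, independent of the gates and with $18L$ nonzero entries, such that for every function $F$
\begin{equation}\label{eq:mixture}
\xi^TF(V_0)\xi=(1-p)\,x^TF(J_0)x+p\,x^TF(J_1)x.
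\end{equation}
Each row of $V_0$ is determined by one entry of $\Pi$ and by one row or column of each of at most two gates.
\end{lemma}
\begin{proof}
Let $W_1,\dots,W_{N-1}$ consist of $19L-2$ identities followed by the gates of $U$. Split $W_j=W_j^+-W_j^-$ into its entrywise positive and negative parts. Following \cite{BBKSW}, add a qubit and put $\widetilde W_j=W_j^+\otimes I+W_j^-\otimes X$. Define
\begin{equation}
V_0=4I+\ket N\bra N\otimes\Pi\otimes I-\sum_{j=1}^{N-1}\Big(\ket{j+1}\bra j\otimes\widetilde W_j+\ket j\bra{j+1}\otimes\widetilde W_j^T\Big)
\end{equation}
and $\xi=x\otimes\ket{0^r}\otimes\ket-$. A row has at most four nonzero off-diagonal entries. Each is $-1$ or $-1/\sqrt2$, and their absolute values sum to a number in $[1,2\sqrt2]$. This gives the claims about the springs and the norm.

On the invariant subspace where the last qubit is $\ket-$, the matrix $\widetilde W_j$ acts as $W_j$. Conjugation by $\sum_j\ket j\bra j\otimes W_{j-1}\cdots W_1$ takes $V_0$ on this subspace to $J_0\otimes(I-U^T\Pi U)+J_1\otimes U^T\Pi U$. This change of basis fixes $\xi$, because the first $18L-1$ gates are identities. Equation \eqref{eq:mixture} follows.
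\end{proof}

\subsection{A dashpot across every spring}
\begin{theorem}\label{thm:dashpot}
Let $\beta=\beta(n)\ge0$ be polynomially bounded and computable in polynomial time. Every problem in $\BQP$ reduces in polynomial time to succinct scalar networks with $M=I$, $f=0$, $T=\polylog(d)$, at most seven springs at each mass, and spring constants in $[1/\sqrt2,4]$, in such a way that the following holds. For every symmetric $R$ with
\begin{equation}\label{eq:Rcond}
0\preceq R\preceq\beta V+10^{-4}T^{-1}I,
\end{equation}
we have $K(T)/E\ge1/3$ on yes instances and $K(T)/E\le1/6$ on no instances. In particular, estimating $K(T)/E$ to error $1/20$ is $\BQP$ hard for $R=\beta V$.
\end{theorem}
\begin{proof}
Take a circuit whose acceptance probability $p$ is at least $0.99$ or at most $0.01$, padded so that $L$ is large. Let $V_0,\xi$ come from Lemma~\ref{lem:clock}. Let $\tau\ge1$ and $F$ come from Lemma~\ref{lem:path} with $\omega(\lambda)=\sqrt{\lambda/(1+\lambda)}$ and $\alpha=0$.

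Make each mass of $V_0$ the root of its own complete binary tree of unit masses and unit springs. The tree has height $\rho$, root $o$, Laplacian $\mathcal L$ and $\ell=2^{\rho+1}-1$ vertices. We take $\ell$ to be the least such number above $C(1+\beta)^2\tau^2$, for a large constant $C$. Let $u$ be the uniform unit vector on the tree, and put
\begin{equation}
V=V_0\otimes\ket o\bra o+I\otimes\mathcal L,\qquad q_0=0,\qquad v_0=\xi\otimes u.
\end{equation}
Let $T$ be an integer within $1$ of $\tau\sqrt\ell$. The instance is succinct, $E=1/2$ and $K(T)/E=\|v(T)\|^2$.

\paragraph{Slow modes.} Write $\xi=\sum_\lambda\xi_\lambda$ as a sum of eigenvectors of $V_0$ with distinct eigenvalues. By \eqref{eq:mixture}, only $\lambda\in[2,6]$ occur. On the subspace $\xi_\lambda\otimes\mathbb R^\ell$, the matrix $V$ acts as $\mathcal L_\lambda=\mathcal L+\lambda\ket o\bra o$.

A unit force at a vertex stretches the root spring by $1/\lambda$ and each edge on the path to the root by $1$. So the entry of $\mathcal L_\lambda^{-1}$ at two vertices is $1/\lambda$ plus the number of edges shared by their paths to the root. Averaged over vertices at depths $i$ and $j$, this number of edges is $1-2^{-\min(i,j)}$. The normalized indicators of the levels span an invariant subspace, and in that basis
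\begin{equation}
\mathcal L_\lambda^{-1}=(1+1/\lambda)\,\ell\,uu^T-D,\qquad D_{ij}=2^{|i-j|/2}\quad(0\le i,j\le\rho).
\end{equation}
The Frobenius norm of $D$ is at most $2\sqrt\ell$. Hence the largest eigenvalue on this subspace is $\ell/\omega(\lambda)^2+O(\sqrt\ell)$. Projecting the eigenvalue equation onto $u^\perp$ shows that the corresponding unit eigenvector has a component of size $O(\ell^{-1/2})$ there. So $\mathcal L_\lambda$ has a unit eigenvector $u_\lambda$ with eigenvalue $\nu_\lambda$ such that
\begin{equation}\label{eq:slow}
\|u_\lambda-u\|=O(\ell^{-1/2}),\qquad \nu_\lambda=\frac{\omega(\lambda)^2}\ell\big(1+O(\ell^{-1/2})\big)\le\frac1\ell.
\end{equation}

Let $\bar q$ be the undamped solution with $\bar q(0)=0$ and velocity
\[
\bar v(t)=\sum_\lambda\cos(\sqrt{\nu_\lambda}\,t)\,\xi_\lambda\otimes u_\lambda.
\]
By \eqref{eq:slow}, $\sqrt{\nu_\lambda}\,T=\tau\omega(\lambda)+O(\tau/\sqrt\ell)$. For large $C$ this gives
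\begin{equation}\label{eq:vbar}
\big|\,\|\bar v(T)\|^2-\xi^TF(V_0)\xi\,\big|\le0.01.
\end{equation}

\paragraph{Effect of the damping.} The difference $w=q-\bar q$ satisfies $\ddot w+R\dot w+Vw=-R\bar v$, with $w(0)=0$ and $\|\dot w(0)\|^2=O(1/\ell)$. Completing the square and using \eqref{eq:Rcond} and \eqref{eq:slow},
\begin{equation}
\frac{d}{dt}\,\frac{\|\dot w\|^2+w^TVw}2=-\dot w^TR\dot w-\dot w^TR\bar v\le\frac14\bar v^TR\bar v\le\frac14\Big(\frac\beta\ell+\frac{10^{-4}}T\Big).
\end{equation}
Therefore $\|\dot w(T)\|^2\le O(1/\ell)+\beta T/(2\ell)+10^{-4}/2$, which is at most $10^{-4}$ for large $C$. Both $v(T)$ and $\bar v(T)$ have norm at most $1$, so their squared norms differ by at most $0.02$.

With \eqref{eq:vbar}, this puts $K(T)/E$ within $0.03$ of $\xi^TF(V_0)\xi$. By \eqref{eq:mixture} and Lemma~\ref{lem:path}, the latter is at least $0.396$ on yes instances and at most $0.11$ on no instances.
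\end{proof}

\begin{remark}
For $R=\beta V$ with constant $\beta>0$, every diagonal entry of $R$ is at least $\beta$, and $\|R\|T$ grows polynomially. The computation survives because each tree moves almost rigidly, so little energy is lost. The quality factor of these networks is polynomially large. Theorem~\ref{thm:classical} shows that hard scalar instances must have unbounded quality factor unless $\BQP=\BPP$.
\end{remark}

\subsection{Uniform friction in the plane}
In the plane, a single mass can apply a Hadamard gate. Its displacement is set along the coordinate axes and read along the diagonals. Put
\[
\mathbf a_0=(1,0),\quad \mathbf a_1=(0,1),\quad \mathbf d_0=(1,1)/\sqrt2,\quad \mathbf d_1=(1,-1)/\sqrt2.
\]
In this subsection $H$ is the Hadamard gate on the first qubit.

\begin{lemma}\label{lem:truss}
Let $U=HP_{L-1}H\cdots P_1H$, where $L\ge2$ and the $P_t$ permute $\{0,1\}^r$. Let $p>0$ be the probability that measuring $U\ket{0^r}$ gives a string in a set $\mathcal B$. There is a planar network in $L$ layers, with at most four unit springs at each mass, such that
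\begin{equation}
V\succeq\frac p{1400L^2}\,I.
\end{equation}
There is also a vector $h$ with $h^TVh=p$ whose restriction to each layer has squared norm in $[1,9]$.
\end{lemma}
\begin{proof}
Layer $t$ has a \emph{gate mass} $(t,z)$ for each $z\in\{0,1\}^{r-1}$, with displacement $u_{t,z}$. For $t<L$ it also has a \emph{relay} for each string $\sigma z\in\{0,1\}^r$. If $P_t(\sigma z)=\sigma'z'$, this relay has three springs: one to $(t,z)$ in direction $\mathbf d_\sigma$, one to $(t+1,z')$ in direction $\mathbf a_{\sigma'}$, and one to a wall in direction $\mathbf d_\sigma-\mathbf a_{\sigma'}$. We add a wall spring at $(1,z)$ in direction $\mathbf a_\sigma$ for each $\sigma z\ne0^r$, and a wall spring at $(L,z)$ in direction $\mathbf d_\sigma$ for each $\sigma z\in\mathcal B$.

To realize these directions, number the gate masses by distinct integers and place number $i$ at $(i,\sqrt2\,i)$. Place the relay from gate $i$ to gate $j$ at
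\[
\big(j,\ \sqrt2\,i+(-1)^\sigma(j-i)\big)\ \text{ if }\sigma'=1,\qquad
\big(i+(-1)^\sigma\sqrt2\,(j-i),\ \sqrt2\,j\big)\ \text{ if }\sigma'=0.
\]
All positions are distinct, since $i\ne j$ and $\sqrt2$ is irrational.

Given a displacement $q$, define $\psi_t(\sigma z)=\mathbf a_\sigma\cdot u_{t,z}$. Then $(H\psi_t)(\sigma z)=\mathbf d_\sigma\cdot u_{t,z}$. Consider a relay with displacement $w$ and directions $\mathbf d,\mathbf a$. Put $\alpha=(H\psi_t)(\sigma z)$ and $\alpha'=\psi_{t+1}(\sigma'z')$. Up to signs, its three extensions are
\[
\zeta_1=\mathbf d\cdot w-\alpha,\qquad \zeta_2=\alpha'-\mathbf a\cdot w,\qquad \zeta_3=\frac{(\mathbf d-\mathbf a)\cdot w}{\|\mathbf d-\mathbf a\|}.
\]
Since $\|\mathbf d-\mathbf a\|\le2$ and $|\mathbf d\cdot\mathbf a|=1/\sqrt2$, we have
\begin{equation}\label{eq:relay}
(\alpha'-\alpha)^2\le6(\zeta_1^2+\zeta_2^2+\zeta_3^2),\qquad \|w\|^2\le4\big((\mathbf d\cdot w)^2+(\mathbf a\cdot w)^2\big).
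\end{equation}

Let $\psi_1^*=\ket{0^r}$ and $\psi^*_{t+1}=P_tH\psi^*_t$. Define $h$ by $\psi_t=\psi_t^*$, with each relay at the point where $\mathbf d\cdot w=\mathbf a\cdot w=\alpha$. Only the final wall springs are extended, so $h^TVh=p$. In each layer the gate masses contribute $1$ to $\|h\|^2$, and the relays contribute at most $8$ by \eqref{eq:relay}.

Now let $q$ be arbitrary, and put $\eta^2=q^TVq$ and $c=\psi_1(0^r)$. The initial wall springs give $\|\psi_1-c\psi_1^*\|\le\eta$. The first inequality in \eqref{eq:relay} gives $\sum_t\|\psi_{t+1}-P_tH\psi_t\|^2\le6\eta^2$. Hence $\|\psi_t-c\psi_t^*\|\le4\sqrt L\,\eta$ for every $t$. The final wall springs then give $|c|\sqrt p\le5\sqrt L\,\eta$, so $\|\psi_t\|^2\le81L\eta^2/p$. Each relay satisfies $\|w\|^2\le8(\alpha^2+\alpha'^2+\zeta_1^2+\zeta_2^2)$. Summing over all masses,
\[
\|q\|^2\le17\sum_t\|\psi_t\|^2+8\eta^2\le1400L^2\eta^2/p.\qedhere
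\]
\end{proof}

\begin{theorem}\label{thm:planar}
Let $\gamma=\gamma(n)>0$ be computable in polynomial time, with $\gamma$ and $1/\gamma$ polynomially bounded. Every problem in $\BQP$ reduces in polynomial time to succinct planar networks with $M=I$, $R=\gamma I$, $T=\polylog(d)$ and at most four unit springs at each mass, in each of the following two ways (for all large $n$).
\begin{enumerate}
\item Free motion: $f=v_0=0$ and only one mass is displaced. Then $K(T)/E\ge1/\poly(n)$ on yes instances and $K(T)/E\le2^{-n}$ on no instances.
\item Constant load: $q_0=v_0=0$ and $\|f\|=\gamma$. Then $K(T)\ge1/3$ on yes instances and $K(T)\le2^{-n}$ on no instances.
\end{enumerate}
\end{theorem}
\begin{proof}
Take a circuit with error $2^{-n}$, and also apply Hadamard gates to $n$ fresh qubits. Using swaps and $H^2=I$, write it in the form of Lemma~\ref{lem:truss}. Pad it at the start so that $P_t=I$ for $t\le L_0$, where $L-L_0\le L/90$. Put
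\begin{equation}
\Delta=\frac1{2800L^2},\qquad T=\Big\lceil n\max\Big(\frac2\gamma,\frac\gamma\Delta\Big)\Big\rceil,\qquad \lambda_*=\frac1{100T^2}.
\end{equation}
Let $k$ be the least integer with $2^{1-k}\le\lambda_*/100$. For large $n$ we have $k\le n$. Let $\mathcal B$ consist of the strings on which the original circuit rejects or the first $k$ fresh qubits are all zero. Then
\begin{equation}\label{eq:p}
\lambda_*/400\le p\le\lambda_*/100\ \text{ on yes instances},\qquad p\ge1/2\ \text{ on no instances}.
\end{equation}
We use the network of Lemma~\ref{lem:truss}. It is succinct because each $P_t$ and its inverse are efficiently computable.

In case 1, let $q_0$ displace the gate mass $(1,0^{r-1})$ by $\mathbf a_0$. Then $E=1/2$ and $q_0^Th=1$. In case 2, let $h_0$ be the restriction of $h$ to the first $L_0$ layers, and take $f=\gamma h_0/\|h_0\|$. In these layers $\psi_t^*$ alternates between $\ket{0^r}$ and $H\ket{0^r}$, so the nonzero entries of $f$ can be listed. Also $\|h_0\|^2\ge0.9\|h\|^2$, since $\|h\|^2\ge L$ and the other layers contribute at most $L/10$.

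\paragraph{Response of one mode.} Let $g(t,\lambda)$ solve $\ddot g+\gamma\dot g+\lambda g=0$ with $g=0$ and $\dot g=1$ at $t=0$. In both cases
\begin{equation}
v(T)=-g(T,V)(Vq_0+f).
\end{equation}
The roots $\mu_\pm$ of $\mu^2+\gamma\mu+\lambda$ have real parts at most $-\min(\gamma/2,\lambda/\gamma)$, and $g(t,\lambda)=\int_0^te^{\mu_+t'+\mu_-(t-t')}dt'$. Hence
\begin{equation}\label{eq:g}
|g(t,\lambda)|\le t\,e^{-t\min(\gamma/2,\lambda/\gamma)}.
\end{equation}
We also have $g(t,0)=(1-e^{-\gamma t})/\gamma$ and $g(t,\lambda)=g(t,0)-\lambda\int_0^tg(t-t',0)g(t',\lambda)\,dt'$. For $0\le\lambda\le\lambda_*$ and large $n$, these give
\begin{equation}\label{eq:glow}
\gamma g(T,\lambda)\ge1-e^{-\gamma T}-\lambda T^2/2\ge0.99.
\end{equation}

\paragraph{No instances.} Here $V\succeq\Delta I$, so $\|g(T,V)\|\le Te^{-n}$ by \eqref{eq:g}. Thus $K(T)\le\poly(n)e^{-2n}$, which proves both upper bounds.

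\paragraph{Yes instances.} Let $\Pi_*$ project onto the eigenvectors of $V$ with eigenvalue at most $\lambda_*$. Then $\|h-\Pi_*h\|^2\le p/\lambda_*\le1/100$. In case 1 we get $\|\Pi_*q_0\|\ge0.9/\|h\|\ge0.3/\sqrt L$. By \eqref{eq:glow}, \eqref{eq:p} and Lemma~\ref{lem:truss},
\[
\|v(T)\|\ge\frac{0.99}\gamma\cdot\frac p{1400L^2}\cdot\frac{0.3}{\sqrt L}\ge\frac1{\poly(n)}.
\]
In case 2 we get $\|\Pi_*f\|/\gamma\ge(\|h_0\|-0.1)/\|h\|\ge0.84$. Hence $K(T)\ge\frac12(0.99\cdot0.84)^2>1/3$.
\end{proof}

\begin{remark}
For constant $\gamma$, case 1 becomes classically easy at constant error. Indeed $2\gamma K=-y^TAy$, so Lemma~\ref{lem:smooth} gives $K(T)/E\le9(1+Q)/(\gamma T)$, a bound of the kind reported in \cite{Senge}. Either $0$ is an acceptable estimate, or $T$ is bounded and a Taylor polynomial of constant degree suffices.
\end{remark}

\section{Classical algorithm for scalar networks}\label{sec:classical}

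Throughout this section the network is scalar. We are given a finite $Q$ satisfying \eqref{eq:Q} and a number
\begin{equation}
\Lambda\ge1+\max_i\frac{TR_{ii}+T^2V_{ii}}{m_i}.
\end{equation}
We write $\hat y(z)=\int_0^\infty e^{-zt}y(t)\,dt$ and $z_j=j\ln2/T$. The following lemma is proved in the appendix.

\begin{lemma}\label{lem:invert}
Let $0<\theta\le1$ and $0<\delta\le1/2$. There are $J=O(\theta^{-1}\log(1/\delta))$ and real numbers $c_1,\dots,c_J$, computable with $\poly(J)$ operations and with $\|c\|_1\le2^{3J}$, for which the following holds. If $y$ is an entire vector-valued function with $\|y(\tau)\|\le B(1+|\tau|/T)$ whenever $|\Im\tau|\le\theta\Re\tau$, then
\begin{equation}
\Big\|y(T)-\sum_{j=1}^Jc_jz_j\hat y(z_j)\Big\|\le\delta B.
\end{equation}
\end{lemma}

\subsection{The algorithm}
For $z>0$ let $Z=z^2M+zR+V$. Define the \emph{$z$-walk} as follows. At mass $i$ it stops with probability $z^2m_i/Z_{ii}$, moves to $i'\ne i$ with probability $-Z_{ii'}/Z_{ii}$, and is killed otherwise. These are valid probabilities because $V$ and $R$ have nonpositive off-diagonal entries and nonnegative row sums. This is the step that fails for planar networks.

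Let $P_z(i,i')$ be the probability that the walk from $i$ stops at $i'$. Conditioning on the first step gives $ZP_z=z^2M$. Hence $P_z=z^2Z^{-1}M$ and $MP_z=P_z^TM$. The Laplace transform of \eqref{eq:motion} is $Z\hat v(z)=zMv_0-Vq_0-f$, so
\begin{equation}\label{eq:vhat}
z\hat v(z)=P_zw_z,\qquad w_z=v_0-z^{-1}M^{-1}(Vq_0+f).
\end{equation}
An entry of $w_z$ can be computed with $O(s)$ queries. We abbreviate $P_{z_j}$ and $w_{z_j}$ by $P_j$ and $w_j$.

Take the coefficients of Lemma~\ref{lem:invert} with $\theta=1/(50(1+Q))$ and $\delta=\epsilon/24$. The algorithm averages independent copies of a random variable $X$, generated as follows.
\begin{enumerate}
\item Draw $j$ and $j'$ independently from the distribution $|c_j|/\|c\|_1$. Draw a mass $i$ with probability $e_i/E_T$.
\item Run the $z_j$-walk from $i$. If it is killed or stops outside $S$, return $X=0$.
\item Run the $z_{j'}$-walk from the stopping point. If it is killed, return $X=0$.
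\item If it stops at $i'$, return
\[
X=\|c\|_1^2\,\sgn(c_jc_{j'})\,\frac{m_i\,w_j(i)\,w_{j'}(i')}{2e_i}.
\]
\end{enumerate}

\subsection{Bias and variance}
\begin{lemma}\label{lem:moments}
We have $|\mathbb E X-K_S(T)/E_T|\le\epsilon/2$ and $\mathbb E X^2\le(24\Lambda)^2\|c\|_1^4$.
\end{lemma}
\begin{proof}
By Cauchy--Schwarz and \eqref{eq:local}, $(Vq_0)_i^2\le4V_{ii}e_i$. Since $1/z_j\le2T$,
\begin{equation}\label{eq:wbound}
m_iw_j(i)^2\le3\Big(2+\frac{16T^2V_{ii}}{m_i}+8\Big)e_i\le48\Lambda e_i.
\end{equation}
In particular $w_j(i)=0$ at every mass that is never sampled. Let $\Pi_S$ be the coordinate projector onto $S$, and put $\tilde v=\sum_jc_jP_jw_j$. Using $MP_j=P_j^TM$,
\begin{equation}
\mathbb EX=\frac1{2E_T}\sum_{j,j'}c_jc_{j'}\,w_j^TMP_j\Pi_SP_{j'}w_{j'}=\frac{\|\Pi_SM^{1/2}\tilde v\|^2}{2E_T}.
\end{equation}

The solution $y(\tau)=e^{A\tau}y(0)+\int_0^\tau e^{A\tau'}b\,d\tau'$ is entire. Put $B=2\sqrt{2E_T}$, so that $\|y(0)\|$ and $T\|b\|$ are at most $B/2$. Lemma~\ref{lem:smooth}, applied along the ray to $\tau$, gives $\|y(\tau)\|\le B(1+|\tau|/T)$ in the sector. By Lemma~\ref{lem:invert} and \eqref{eq:vhat}, $\|M^{1/2}(v(T)-\tilde v)\|\le\delta B$. Also $\|M^{1/2}v(T)\|\le B$, since $e^{At}$ is a contraction for real $t\ge0$. The bias is therefore at most $3\delta B^2/(2E_T)=12\delta=\epsilon/2$.

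For the second moment, fix $j,j'$ and let $G=P_j\Pi_SP_{j'}$. We have $MG=(P_{j'}\Pi_SP_j)^TM$, and $P_{j'}\Pi_SP_j$ is nonnegative with row sums at most $1$. Hence $\sum_im_iG_{ii'}\le m_{i'}$. Applying \eqref{eq:wbound} twice,
\[
\frac{\mathbb E[X^2\mid j,j']}{\|c\|_1^4}\le\frac{48\Lambda}{4E_T}\sum_{i,i'}m_iG_{ii'}w_{j'}(i')^2\le\frac{48\Lambda}{4E_T}\sum_{i'}m_{i'}w_{j'}(i')^2\le(24\Lambda)^2.\qedhere
\]
\end{proof}

\subsection{Main result}
\begin{theorem}\label{thm:classical}
For scalar networks with quality factor at most $Q$, a randomized classical algorithm solves Problem~\ref{prb} using
\begin{equation}
s\,\Lambda^3\,(1/\epsilon)^{O(1+Q)}
\end{equation}
queries, samples and arithmetic operations. The constant in the exponent is absolute.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:moments} and Chebyshev's inequality, the average of $O(\Lambda^2\|c\|_1^4/\epsilon^2)$ copies of $X$ has error at most $\epsilon$ with probability $9/10$. Lemma~\ref{lem:invert} gives $\|c\|_1\le(1/\epsilon)^{O(1+Q)}$. At each step a $z_j$-walk stops with probability at least $1/(4\Lambda)$, because $1/z_j\le2T$. One copy of $X$ thus takes $O(s\Lambda+J)$ operations in expectation. We abort when the total cost exceeds ten times this bound on its expectation, which happens with probability at most $1/10$.
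\end{proof}

\begin{remark}
For succinct instances with $Q=O(1)$ and polynomially bounded $s$, $\Lambda$ and $1/\epsilon$, the algorithm runs in polynomial time. Rounding its probabilities to polynomially many bits changes the distribution of a run negligibly. In particular, both tasks of Theorem~\ref{thm:planar} are in $\BPP$ for scalar networks with bounded degree, bounded springs and constant $\gamma$. In the loaded case one takes $\epsilon$ of order $(\gamma T)^{-2}$.
\end{remark}

\subsection{A matching lower bound}
\begin{theorem}\label{thm:lower}
There are constants $c,C>0$ with the following property. Let $Q\ge3$, $\epsilon\le1/100$ and $Q\log(1/\epsilon)\ge C$. Every randomized classical algorithm for Problem~\ref{prb} needs at least $(1/\epsilon)^{cQ}$ queries on some scalar network of quality factor at most $Q$, even with unlimited samples.

This holds for the total kinetic energy with $M=I$, $R=(3/Q)I$, $f=0$, a known initial state, and at most five springs at each mass with constants in $[1/\sqrt2,4]$. Both $T$ and $\log d$ are $O(Q\log(1/\epsilon))$.
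\end{theorem}
\begin{proof}
Let $\gamma=3/Q\le1$, and put $\omega(\lambda)=\sqrt{\lambda-\gamma^2/4}$ and $\alpha(\lambda)=\arctan(\gamma/2\omega(\lambda))$. These functions satisfy the hypotheses of Lemma~\ref{lem:path} with a constant $a$ that does not depend on $\gamma$. The lemma gives $F$ and a time $T=\tau\le C_0L$, where $C_0$ is absolute. A mode of stiffness $\lambda\in[2,6]$, started with zero displacement and unit velocity, has velocity $e^{-\gamma t/2}(\cos\omega t-\frac\gamma{2\omega}\sin\omega t)$. At time $T$ the square of this velocity is
\begin{equation}
F_\gamma(\lambda)=e^{-\gamma T}\frac\lambda{\omega(\lambda)^2}F(\lambda),\qquad\text{where }1\le\frac\lambda{\omega(\lambda)^2}\le\frac87.
\end{equation}
Hence the numbers $k_\sigma=x^TF_\gamma(J_\sigma)x$ satisfy $k_1-k_0\ge(\frac25-\frac4{35})e^{-\gamma T}=\frac27e^{-\gamma T}$.

Consider the Forrelation circuit on $r$ qubits. It has three layers of Hadamard gates, separated by the diagonal gates $f_1$ and $f_2$. So it has $L=3r+2$ gates and returns to $\ket{0^r}$ with probability $p=\Phi^2$. Choose the largest $r$ with $\gamma C_0(3r+2)\le\frac14\ln(1/\epsilon)$. Then $r=\Theta(Q\log(1/\epsilon))$ and $e^{-\gamma T}\ge\epsilon^{1/4}$.

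Use the network $V_0$ of Lemma~\ref{lem:clock} with $R=\gamma I$, $q_0=0$ and $v_0=\xi$. Its quality factor is at most $\sqrt8/\gamma\le Q$. By \eqref{eq:mixture}, $K(T)/E=k_0+p(k_1-k_0)$, where $k_0$ and $k_1$ do not depend on $f_1,f_2$. The values of $p$ in the two Forrelation cases differ by more than $1/3$. So the values of $K(T)/E$ differ by at least $\frac2{21}\epsilon^{1/4}>2\epsilon$, and an estimate decides Forrelation.

A query to the network needs at most two queries to $f_1,f_2$. A sample needs none, since $e_i=\xi_i^2/2$. The bound $\Omega(2^{r/2}/r)$ of \cite{AA} completes the proof.
\end{proof}

\begin{corollary}\label{cor:threshold}
Let $0<\gamma(n)\le1$ and $0<\epsilon(n)\le1/100$. Consider scalar networks with $d=2^n$, $M=I$, $R=\gamma I$, $T\le n^2$, and at most five springs at each mass with constants at most $4$. Problem~\ref{prb} can be solved classically with $\poly(n)$ queries and samples if and only if
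\begin{equation}
\gamma^{-1}\log(1/\epsilon)=O(\log n).
\end{equation}
\end{corollary}
\begin{proof}
Here $Q=O(1/\gamma)$ and $\Lambda=O(n^4)$, so the condition is sufficient by Theorem~\ref{thm:classical}. The proof of Theorem~\ref{thm:lower} also works for every smaller $r$ above a constant. Cap $r$ at $n/2$ and add isolated masses to reach dimension $2^n$. This gives a lower bound of $2^{\Omega(\min(n,\gamma^{-1}\log(1/\epsilon)))}$ whenever the minimum exceeds a constant, which proves necessity.
\end{proof}

\section{Conclusions and open questions}\label{sec:concl}
The restriction to weak damping in the hardness theorem of \cite{Krovi24} can be removed. Kinetic energy estimation remains $\BQP$ hard with a dashpot across every spring of a scalar network, and with uniform friction on a planar network. For scalar networks, the worst-case classical query cost is exponential in $Q\log(1/\epsilon)$, up to polynomial factors. In the setting of Corollary~\ref{cor:threshold}, this puts the threshold at friction of order $1/\log n$ for constant error, and at constant friction for inverse polynomial error.

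Several questions remain. First, the constants in the exponents of Theorems~\ref{thm:classical} and~\ref{thm:lower} are far apart, so polynomial quantum speedups at small $Q$ are not settled. Second, the quality factor is a worst case over all displacements, and it may be possible to use only the modes that the initial state excites. Third, one would like to extend the classical algorithm to the memory kernels of \cite{Schade} and to time-dependent loads.

\appendix
\section{Auxiliary lemmas}

\subsection{Proof of Lemma~\ref{lem:smooth}}
We follow the resolvent approach to analytic semigroups \cite{EN}, and use Plancherel's theorem to keep the dependence on $Q$ linear. Let $\chi=\max(1,2Q)$ and $z=|z|e^{i\varphi}$ with $\Re z>0$. For $w\in\mathbb C^d$ put
\[
a_1=|z|\,w^\dag Mw,\qquad a_2=w^\dag Vw/|z|,\qquad a_3=w^\dag Rw.
\]
By \eqref{eq:Q}, $4a_1a_2\le\chi^2a_3^2$. Therefore
\begin{equation}\label{eq:coercive}
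|w^\dag(zM+R+V/z)w|^2\ge(a_1+a_2)^2\cos^2\varphi+a_3^2+(a_1-a_2)^2\sin^2\varphi\ge\frac{(a_1+a_2)^2}{\chi^2}.
\end{equation}
Let $g=(g_1,g_2)$ and write $(z-A)^{-1}g=(u,M^{1/2}w)$. From \eqref{eq:A},
\[
u=(g_1+V^{1/2}w)/z,\qquad (zM+R+V/z)w=M^{1/2}g_2-V^{1/2}g_1/z.
\]
Let $Y$ be the norm of $(V^{1/2}w/z,M^{1/2}w)$, so that $a_1+a_2=|z|Y^2$. Multiplying the second equation by $w^\dag$ and using \eqref{eq:coercive} gives $|z|Y^2/\chi\le Y\|g\|$. Thus $\|(z-A)^{-1}\|\le(1+\chi)/|z|$, and so $\|A(z-A)^{-1}\|\le2+\chi$.

Fix $t>0$ and take $z=1/t+i\zeta$. Laplace inversion and Plancherel's theorem give
\[
\frac{t^2}2Ae^{At}=\frac1{2\pi}\int_{\mathbb R}e^{zt}A(z-A)^{-3}\,d\zeta,\qquad
\frac1{2\pi}\int_{\mathbb R}\|(z-A)^{-1}g\|^2d\zeta\le\frac t2\|g\|^2.
\]
The second bound uses $\|e^{At'}\|\le1$, and it also holds for $A^\dag$. Pair the first identity with two unit vectors, move one resolvent onto each, and apply Cauchy--Schwarz. This yields $\|Ae^{At}\|\le e(2+\chi)/t\le9(1+Q)/t$.

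Since $A^ke^{At}=(Ae^{At/k})^k$ and $k^k\le e^kk!$, we get $\|A^ke^{At}\|/k!\le(25(1+Q)/t)^k$. Summing the Taylor series of $e^{A\tau}$ about $t=\Re\tau$ proves the second claim.\qed

\subsection{Proof of Lemma~\ref{lem:invert}}
The nodes $z_j$ are those of the Gaver--Stehfest formula, which converges exponentially for analytic functions \cite{KM}. We need the rate to be linear in $\theta$, and we obtain this with a localized Dirichlet kernel, in the spirit of \cite{GT}. For an integer $k\ge1/\theta$ and $-\pi/2<\psi\le\pi/2$, define
\begin{equation}
t(\psi)=-T\log_2\frac{1+\sin\psi}2,\qquad
\mathcal K(\psi)=\frac1{\pi k}\sum_{l=k}^{2k-1}\frac{\sin((2l+1)\psi)}{\sin\psi}\cos^{2l+1}\psi.
\end{equation}
Let $g(\psi)=y(t(\psi))$, so that $g(0)=y(T)$, and let $\mathcal I=\int_{-\pi/2}^{\pi/2}\mathcal K g\,d\psi$. The function $t$ has a logarithmic singularity at $-\pi/2$, so $\int\|g\|\,d\psi=O(B)$.

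\paragraph{Coefficients.} Put $u=\sin\psi$. The $l$th summand of $\mathcal K$, times $d\psi$, equals
\[
(-1)^lu^{-1}\mathsf T_{2l+1}(u)(1-u^2)^l\,du,
\]
where $\mathsf T_{2l+1}$ is the Chebyshev polynomial. The coefficient of $du$ is a polynomial of degree $4l$, and the absolute values of its coefficients sum to at most $3^{2l+1}2^l$. Now substitute $u=2x-1$, where $x=2^{-t/T}$. This gives $\mathcal K\,d\psi=\sum_{j=1}^Ja_jx^{j-1}dx$ with $J=8k$ and
\[
\sum_j|a_j|\le\frac2\pi\max_{l<2k}3^{2l+1}2^l3^{4l}\le2^{22k}.
\]
Since $\int_0^1x^{j-1}y(-T\log_2x)\,dx=z_j\hat y(z_j)/j$, we have $\mathcal I=\sum_jc_jz_j\hat y(z_j)$ with $c_j=a_j/j$. The claims about the coefficients follow.

\paragraph{Error.} Let $\eta=\theta/40$ and consider the rectangle $|\Re\psi|\le\pi/4$, $|\Im\psi|\le\eta$. There $t$ is analytic, and
\[
|t'(\psi)|=\frac T{\ln2}\Big|\tan\Big(\frac\pi4-\frac\psi2\Big)\Big|\le\frac{T\tan(3\pi/8)}{\ln2}\le4T.
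\]
On the real segment of the rectangle, $T/5\le t\le3T$. So on the whole rectangle $\Re t\ge T/10$, $|\Im t|\le\theta T/10$ and $|t|\le4T$. Hence $\|g\|\le5B$ there.

Put $W_\pm=(1+e^{\pm2i\psi})/2=e^{\pm i\psi}\cos\psi$ and $F_\pm=k^{-1}\sum_{l=k}^{2k-1}W_\pm^{2l+1}$. Then $F_\pm(0)=1$ and $\mathcal K=(F_+-F_-)/(2\pi i\sin\psi)$. Let $\Gamma_+$ and $\Gamma_-$ run from $-\pi/2$ to $\pi/2$ along the real axis, except that they follow the upper and lower boundary of the rectangle respectively. Deform the integral $\mathcal I$ to $\Gamma_-$, and then move the $F_+$ term across the pole at $0$. We get
\begin{equation}
\mathcal I-y(T)=\frac1{2\pi i}\int_{\Gamma_+}\frac{F_+g}{\sin\psi}\,d\psi-\frac1{2\pi i}\int_{\Gamma_-}\frac{F_-g}{\sin\psi}\,d\psi.
\end{equation}
We bound the first integral. The second is symmetric.

On the top side of the rectangle, $|W_+|\le(1+e^{-2\eta})/2\le e^{-\eta/2}$. Also $|1+W_+|\ge1$ and $|1-W_+|=e^{-\eta}|\sin\psi|$. Summing the geometric series gives $|F_+|\le3e^{-\eta k}/(k|\sin\psi|)$. Since $|\sin\psi|^2\ge((\Re\psi)^2+\eta^2)/2$, this side contributes $O(Be^{-\eta k}/(\eta k))=O(Be^{-\eta k})$.

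On the rest of $\Gamma_+$ we have $\Re e^{2i\psi}\le0$ and $|e^{2i\psi}|\le1$. So $|W_+|^2\le1/2$, while $|\sin\psi|\ge1/\sqrt2$. This part contributes $O(B2^{-k})$.

Taking $k=\lceil C\theta^{-1}\log(1/\delta)\rceil$ for a large constant $C$ makes the total error at most $\delta B$.\qed

\begin{thebibliography}{99}\small
\bibitem{BCOW} D. W. Berry, A. M. Childs, A. Ostrander and G. Wang, Quantum algorithm for linear differential equations with exponentially improved dependence on precision, Commun. Math. Phys. 356 (2017).
\bibitem{Krovi23} H. Krovi, Improved quantum algorithms for linear and nonlinear differential equations, Quantum 7, 913 (2023).
\bibitem{ALL} D. An, J.-P. Liu and L. Lin, Linear combination of Hamiltonian simulation for nonunitary dynamics with optimal state preparation cost, Phys. Rev. Lett. 131, 150603 (2023).
\bibitem{LS} G. H. Low and R. D. Somma, Optimal quantum simulation of linear non-unitary dynamics, arXiv:2508.19238.
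\bibitem{BBKSW} R. Babbush, D. W. Berry, R. Kothari, R. D. Somma and N. Wiebe, Exponential quantum speedup in simulating coupled classical oscillators, Phys. Rev. X 13, 041041 (2023).
\bibitem{Krovi24} H. Krovi, Quantum algorithms to simulate quadratic classical Hamiltonians and optimal control, arXiv:2404.07303.
\bibitem{Schade} M. Schade, S. Simon, N. Wiebe, S. Keating, C. B\"osch and A. Fichtner, Quantum simulation of dissipative non-Markovian coupled classical oscillators, arXiv:2609.20721.
\bibitem{Senge} S. Senge, LAIF: Autoresearch for the rest of us. A framework for open computational problems, with its results of October and November 2026, arXiv:2612.01141.
\bibitem{VYM} A. Villanyi, Y. Yanay and A. Mizel, Exponential quantum advantage for simulating open classical systems, arXiv:2503.11483.
\bibitem{Dutt} A. Dutt, A. Chowdhury, K. Temme and H. Krovi, Simulating dynamics of RLC circuits with a quantum differential-algebraic equations solver, arXiv:2604.26945.
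\bibitem{SF} K. Sakamoto and K. Fujii, On the quantum computational complexity of classical linear dynamics with geometrically local interactions: Dequantization and universality, arXiv:2505.10445.
\bibitem{KSV} A. Yu. Kitaev, A. H. Shen and M. N. Vyalyi, \emph{Classical and Quantum Computation}, AMS (2002).
\bibitem{KZ} R. Kyng and P. Zhang, Hardness results for structured linear systems, FOCS (2017).
\bibitem{MS} A. Montanaro and C. Shao, Quantum and classical query complexities of functions of matrices, arXiv:2311.06999.
\bibitem{FL} G. E. Forsythe and R. A. Leibler, Matrix inversion by a Monte Carlo method, Math. Tables Aids Comput. 4 (1950).
\bibitem{AKP} A. Andoni, R. Krauthgamer and Y. Pogrow, On solving linear systems in sublinear time, ITCS (2019).
\bibitem{Tang} E. Tang, A quantum-inspired classical algorithm for recommendation systems, STOC (2019).
\bibitem{Gaver} D. P. Gaver, Observing stochastic processes, and approximate transform inversion, Oper. Res. 14 (1966).
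\bibitem{Stehfest} H. Stehfest, Algorithm 368: Numerical inversion of Laplace transforms, Commun. ACM 13 (1970).
\bibitem{Duffin} R. J. Duffin, A minimax theory for overdamped networks, J. Rational Mech. Anal. 4 (1955).
\bibitem{Aharonov} D. Aharonov, A simple proof that Toffoli and Hadamard are quantum universal, arXiv:quant-ph/0301040.
\bibitem{AA} S. Aaronson and A. Ambainis, Forrelation: A problem that optimally separates quantum from classical computing, arXiv:1411.5729.
\bibitem{EN} K.-J. Engel and R. Nagel, \emph{One-Parameter Semigroups for Linear Evolution Equations}, Springer (2000).
\bibitem{KM} A. Kuznetsov and J. Miles, On the rate of convergence of the Gaver--Stehfest algorithm, arXiv:2005.05813.
\bibitem{GT} D. Gottlieb and E. Tadmor, Recovering pointwise values of discontinuous data within spectral accuracy, in \emph{Progress and Supercomputing in Computational Fluid Dynamics}, Birkh\"auser (1985).
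\end{thebibliography}
\end{document}
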